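# Vanishing Leakage, Persistent Escape: A Sharp Limit of the Shared-Mode Reduction in Linear Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

On a shared spectral mode, gradient descent for one-layer linear self-attention reduces to a two-factor map that preserves an ellipse at every normalized step size $\mu<2$. Independent prompts of length $N$ leak out of this mode at rate $N^{-1/2}$, which suggests that long prompts inherit the ellipse. We show that they inherit it only up to a smaller step size. For Gaussian prompts, a unit-norm regressor, and small random initialization in the top mode, the threshold is exactly $\mu=11/6$. Below it, crossing within $K$ steps is exponentially unlikely in $N/K^2$. Above it, training leaves the ellipse by an arbitrarily large margin within $O(\log N)$ steps with at least inverse-polynomial probability. Just above it, this probability stays bounded away from zero as prompt length and batch size grow. The polynomial lower bound extends to every nonzero regressor, above an explicit step size smaller than $2$.

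## 1 Introduction

Exact results on large learning rates usually come from a low-dimensional invariant subspace, where the stable region can be computed. Actual training is only close to such a subspace. Whether the computed region says anything about training therefore depends on the discarded directions.

For in-context linear regression, Balasubramanian (2026) reduces mini-batch training of linear self-attention to a random two-factor map on a shared spectral plane. That paper bounds the probability of crossing the full-batch ellipse by a quantity exponentially small in batch size, on paths that retain a margin (Theorem 7). It also shows that independent prompts have $O(N^{-1/2})$ leakage out of the plane (Proposition 3). Its shadowing estimate (Proposition 23) then compares the ambient and reduced trajectories for a small multiple of $\log N$ steps. We ask: *does the ellipse continue to protect ambient training after this logarithmic horizon?*

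We keep that paper's independent-prompt model in a favorable form. All queries have the same length, the shared mode has the largest curvature, and training starts exactly in its plane, near the origin.

Within the plane the limiting step size is well understood. The balanced cubic map has its divergence threshold at $\mu=2$ (Chen et al., 2023). The two-factor geometry and its post-critical balancing are developed by Liang and Montúfar (2026), Moon (2026), and Hofmann (2026). For unequal modes, Even et al. (2023) and Sanyal et al. (2026) describe which solution a convergent run of a diagonal linear network selects. We find that adding a mode of *smaller* curvature lowers the divergence threshold.

The mechanism begins when a periodic orbit loses transverse stability. This is known as bubbling (Ashwin et al., 1994), and Hunt and Ott (1996) observed that short cycles are typically the extremal ones. Transverse instability alone gives neither escape nor a sharp threshold. We obtain escape from a shooting argument in the spirit of Ważewski (1947). We exclude earlier escape by an explicit sub-action, a device from ergodic optimization (Jenkinson, 2019). The logarithmic passage time is analogous to that of Kifer (1981). Our **contributions** are as follows.

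- Section 3 gives lower bounds on the ambient crossing probability (Theorem 2) and an upper bound with the same threshold for unit-norm regressors (Theorem 3). Corollary 5 gives the full-batch counterpart.
- Section 4 identifies the responsible cycle and shows that its instability produces unbounded orbits (Proposition 7).
- Section 5 extends the boundary identity to the ambient model (Lemma 8) and proves robust stability below $11/6$ (Proposition 9).

## 2 Ambient mini-batch dynamics

Fix $d\ge2$, a regressor $w_\star\ne0$, and a unit vector $v$ with $\langle w_\star,v\rangle>0$. The matrix $E_i$ of prompt $i$ has $N$ independent columns $(\xi,\langle w_\star,\xi\rangle)$ with $\xi\sim\mathcal N(0,I_d)$. Its last column is $(\xi_{q,i},0)$, where $\xi_{q,i}=\pm v$. The loss of the active parameters is

$$
\tfrac12\bigl(u^\top(J_i\otimes G_i)u-\langle w_\star,\xi_{q,i}\rangle\bigr)^2,\qquad
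J_i=\begin{pmatrix}0&\xi_{q,i}\\ \xi_{q,i}^\top&0\end{pmatrix},\qquad G_i=\frac{E_iE_i^\top}{2N}.
$$

Each step averages the gradients of $m$ fresh prompts and has learning rate $\eta$.

As $N\to\infty$, $G_i$ tends to a matrix $\bar G$ with top eigenvalue $g=(1+\|w_\star\|^2)/2$ and unit top eigenvector $p$. Put $\Theta=\bar G/g$, $\Theta_i=G_i/g$, and $\Delta_i=\Theta_i-\Theta$. The eigenvalues of $\Theta$ are $1$, $0$, and

$$
\tau=\frac1{1+\|w_\star\|^2}\quad\text{with multiplicity }d-1 .
$$

With $r_\pm=(v,\pm1)/\sqrt2$, only the part $r_+\otimes c_++r_-\otimes c_-$ of $u$ moves. Set

$$
(U,V)=\sqrt{2\eta}\,g\,(c_+,c_-),\qquad \mu=2\eta g\langle w_\star,v\rangle,\qquad e=U^\top\Theta U-V^\top\Theta V-\mu .
$$

We assume $0<\mu<2$ throughout.

**Lemma 1 (Ambient update).** *One step is $U^+=(I-M)U$, $V^+=(I+M)V$, where*

$$
M=\frac1m\sum_i\bigl(e+U^\top\Delta_iU-V^\top\Delta_iV\bigr)(\Theta+\Delta_i). \tag{1}
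$$

*If $\bar\Delta=m^{-1}\sum_i\Delta_i$ and $\zeta=\|\bar\Delta\|+m^{-1}\sum_i\|\Delta_i\|^2$, then $\|M-e\Theta\|\le2(1+\|U\|^2+\|V\|^2)\zeta$.*

Indeed, $J_i=\pm(r_+r_+^\top-r_-r_-^\top)$, and the query sign cancels from the loss. Differentiating gives (1), and expanding (1) gives the bound.

We call the update with $M=e\Theta$ the *ideal step*. Write $U_p=p^\top U$, and let $U_\tau,U_\circ$ be the components of $U$ in the other two eigenspaces. Use the same notation for $V$. On the eigenspace with eigenvalue $\theta$, the ideal step multiplies $U$ by $1-\theta e$ and $V$ by $1+\theta e$.

The shared plane is $\{U,V\in\mathbb Rp\}$. Its two factors are $A=U_p+V_p$ and $B=U_p-V_p$, and the boundary coordinate of Balasubramanian (2026) is

$$
D_\mu=(4-\mu^2)\left(\frac{U_p^2}{2+\mu}+\frac{V_p^2}{2-\mu}-1\right).
$$

Ideal steps within the plane preserve $\{D_\mu<0\}$. The *projected dynamics* are obtained by projecting every update onto the plane.

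## 3 A sharp threshold for boundary crossing

Start in the shared plane, with $(U_p,V_p)$ uniform on the disk of radius $r$ about the origin and independent of the prompts. Let $T_R$ be the first time at which $D_\mu\ge R$, so that $T_0$ is the crossing time. Define

$$
\mu_c(\tau)=\begin{cases}11/6,&0<\tau\le1/2,\\[2pt] \tau+\dfrac2{1+\tau},&1/2\le\tau<1,\end{cases}
\qquad
\mu_\dagger=\frac{\sqrt{13+3\sqrt{41}}}2-1\approx1.8377 .
$$

Note that $\mu_c(\tau)<2$. The constants $c,C>0$ below depend only on $d,w_\star,v,\mu,r$.

**Theorem 2 (Escape above the threshold).** *Let $\mu_c(\tau)<\mu<2$ and $r>0$. For every $R\geq0$, all sufficiently large $N$, and every $1\le m\le\sqrt N$,*

$$
\Pr(T_R\le C\log N)\ \ge\ \begin{cases}c,&\mu<\mu_\dagger,\\ N^{-C},&\mu\ge\mu_\dagger.\end{cases}
$$

**Theorem 3 (Retention below the threshold).** *Let $\|w_\star\|=1$, so that $\mu_c(\tau)=11/6$. If $\mu<11/6$ and $r$ is sufficiently small, then for all $N,m,K\ge1$,*

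$$
\Pr(T_0\le K)\le CmK\exp(-cN/K^2). \tag{2}
$$

For unit-norm regressors, the crossing probability on a logarithmic horizon thus jumps at $11/6$ from smaller than every power of $N$ to a positive constant. The jump is caused by leakage, as the next result shows.

**Proposition 4 (The projected dynamics do not escape).** *For every $w_\star\neq0$, every $\mu<2$, and sufficiently small $r$, the projected dynamics satisfy (2).*

These results determine how far the reduction can be extended. For $\mu_c<\mu<\mu_\dagger$, the ambient and projected trajectories lie on opposite sides of the ellipse within $O(\log N)$ steps with probability bounded below. The logarithmic shadowing horizon is therefore optimal in order. For every $\mu\in(\mu_c,2)$, taking $m=\lfloor\sqrt N\rfloor$ rules out an ambient crossing bound $CKe^{-cm}$ that is uniform over long prompts. For unit-norm regressors, $\mu<11/6$ and $m\le\sqrt N$, retention extends to order $\sqrt{N/\log N}$ steps.

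**Corollary 5 (Full-batch training).** *Consider gradient descent on one fixed prompt with Gram matrix $G$. Let $\Theta=G/\lambda_{\max}(G)$, and let $\mu$ be the normalized step size of the top mode.*

1. *If $\Theta$ has an eigenvalue $\tau\in(0,1)$ and $\mu_c(\tau)<\mu<2$, every neighborhood of the origin contains a nonempty open set of initializations from which the loss tends to infinity.*
2. *If the top eigenvalue is simple, the others lie in $\{0,1/2\}$, and $\mu<11/6$, all trajectories from some neighborhood of the origin are bounded.*

## 4 Escape through a weak mode

Ideal steps also preserve the *mixed sector* $\{U=U_pp,\ V=V_\tau\}$. In the coordinates $x=U_p^2$ and $y=\tau\|V_\tau\|^2$, we have $e=x-y-\mu$ there, and

$$
e^+=F_\mu(e)+y\,b(e),\qquad y^+=(1+\tau e)^2y, \tag{3}
$$

where

$$
F_\mu(e)=(e+\mu)(1-e)^2-\mu,\qquad b(e)=(1-e)^2-(1+\tau e)^2 .
$$

The map $F_\mu$ is a quotient of the classical cubic family (Rogers and Whitley, 1983).

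**Lemma 6 (The critical cycle).** *Let $\mu_c(\tau)<\mu<2$. Define $s\in(1,4/3)$ by $s+2/s=1+\mu$, and let $e_-<e_+$ be the roots of $e^2-(2-s)e-s$.*

1. *We have $F_\mu(e_\pm)=e_\mp$, with $-1<e_-<-1/2$ and $3/2<e_+<5/3$.*
2. *We have $F_\mu'(e_-)<0<F_\mu'(e_+)$. Their product is $\lambda=5+2s^2-16/s^2$, and $\lambda>-1$ exactly when $\mu<\mu_\dagger$.*
3. *The transverse multipliers $\Gamma(\theta)=(1+\theta e_-)(1+\theta e_+)$ satisfy $1<\Gamma(\tau)\le5/4$, $|\Gamma(1)|<1$, and $|\Gamma(-\tau)|<1$.*
4. *There are arbitrarily small $x^{\rm in}>0$ whose orbit on $\{y=0\}$ reaches $e_-$ at some time $k_0$, with $F_\mu'(e)\ne0$ and $1+\tau e\ne0$ along the way.*

Write $\Gamma=\Gamma(\tau)$, let $S$ be the second iterate of (3), and let $z_*$ be its fixed point $e=e_-$, $y=0$. The eigenvalues of $DS(z_*)$ are $\lambda$ and $\Gamma^2$.

When $-1\le\lambda<0$, we use the strong unstable manifold theorem (Shub, 1987, Appendix III). For any fixed $\rho\in(1,\Gamma^2)$, the nearby points whose local backward orbits approach $z_*$ at rate $O(\rho^{-j})$ form a locally invariant $C^1$ curve $W^u$. This curve is tangent to the eigenvector for $\Gamma^2$.

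**Proposition 7 (Unbounded orbits near the cycle).** *Let $\mu_c(\tau)<\mu<2$. Every neighborhood of $z_*$ contains a nonempty open subset of $\{y>0\}$ on which $x_k\to\infty$. If $\lambda\ge-1$, it also contains a nonempty relatively open subset of $W^u\cap\{y>0\}$ with this property.*

The proof uses the negative sign of $\lambda$. We construct a zone in which $y$ grows geometrically and show that the parity of the exit time is locally constant. A point and its image have opposite parities, so a path joining them contains a point that never exits.

## 5 Stability below the threshold

The planar boundary identity has the following ambient extension. Let $q_\mu(e)=e^2+\mu e+1$.

**Lemma 8 (Ambient boundary identity).** *For $\mu\ne2\tau$, put*

$$
\Omega_\tau=\frac{\tau\|U_\tau\|^2}{2\tau+\mu}+\frac{\tau\|V_\tau\|^2}{2\tau-\mu},\qquad
\Omega=1-\frac{U_p^2}{2+\mu}-\frac{V_p^2}{2-\mu}-\Omega_\tau .
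$$

*An ideal step gives $\Omega^+=q_\mu(e)\,\Omega+(1-\tau^2)e^2\,\Omega_\tau$.*

For $\mu<2\tau$, the set $\{\Omega>0\}$ is an invariant ellipsoid in the non-null coordinates. For $\mu>2\tau$, it is unbounded in the direction $V_\tau$. Controlling that direction is the main step in the next result.

**Proposition 9 (Robust retention).** *Let $\tau=1/2$ and $\mu<11/6$. There is $\delta>0$ with the following property. If*

$$
\|U(0)\|+\|V(0)\|+\sum_{k<K}\zeta_k\le\delta,
$$

*then up to time $K$ the state is bounded independently of $K$, and $D_\mu<0$.*

The key quantity in its proof is

$$
\|V_\tau\|^2\,|U_p|\,\min\{U^\top\Theta U,\ \mu-\tfrac12\}^{\gamma},\qquad \gamma=\frac{35-9\sqrt{13}}4\approx0.638 .
$$

This exponent makes a two-step inequality tight on the critical cycle at $\mu=11/6$.

## 6 Discussion

Small leakage per step does not transfer the planar stability range to the ambient model. A weaker mode is harmless for the local curvature test, yet a cycle inside the ellipse can amplify it until training leaves the ellipse.

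We prove a matching threshold only for $\|w_\star\|=1$, and we do not decide the endpoint $\mu=11/6$. The constant lower bound covers the narrow window in which the cycle attracts within the plane. In the stochastic model we prove excursions beyond every fixed level, while divergence to infinity is proved for full-batch training. The exact threshold for other spectra and the best exponent in $N^{-C}$ remain open.

**AI use statement.** This manuscript was written by an AI system. All arguments are analytic, and no experiments were run.

## Appendix A. Proofs for the critical cycle

Write $F=F_\mu$ in this appendix.

**Proof of Lemma 6.** The condition $\mu>\mu_c(\tau)$ says that $s<4/3$ and $s(1+\tau)<2$. The factorization

$$
F(e)-(2-s-e)=\bigl(e^2-(2-s)e-s\bigr)(e+\mu-s)
$$

shows that $F$ exchanges the roots. The signs of the quadratic at $-1,-\frac12,\frac32,\frac53$ locate them.

Next, $F'(e)=(1-e)(1-2\mu-3e)$ is positive at $e_+$. Using $e_++e_-=2-s$ and $e_+e_-=-s$ gives the formula for $\lambda$. It is increasing in $s$, equals $-4/9$ at $s=4/3$, and equals $-1$ at $s^2=(\sqrt{41}-3)/2$, that is, at $\mu=\mu_\dagger$. Part 3 follows from $\Gamma(\theta)=1+(2-s)\theta-s\theta^2$.

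For part 4, the map $x\mapsto x(1+\mu-x)^2$ increases on $[0,x_c]$, where $x_c=(1+\mu)/3$. The image of this interval contains the points $x_\pm=\mu+e_\pm>x_c$. Their backward orbits under this branch tend to zero and are disjoint. One of them therefore avoids the single value $\mu-1/\tau$, and its points can serve as $x^{\rm in}$. ∎

**Proof of Proposition 7.** For $z=(e,y)$, let $h$ be the residual after one step, and write $Sz=(e',y')$. Put $t=e-e_-$ and $t'=e'-e_-$. Define

$$
Z=\{z:\ e_-\le e\le0,\quad y>0,\quad h\ge e_+,\quad t'\ge0\}.
$$

This set is closed in $\{y>0\}$, and on it

$$
y'=(1+\tau e)^2(1+\tau h)^2y\ge\Gamma^2y. \tag{4}
$$

We call $\{t=0,\ y>0\}$ the *edge*.

*Step 1: elementary inequalities.* On $[e_-,0]$, the function $F$ is decreasing and concave, $b\ge0$, and $b'<-2$. Hence $\sigma(e)=(e_+-F(e))/t$, extended continuously to $t=0$, is positive and increasing. For $h\ge e_+$, put

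$$
Q(h)=\frac{F(h)-e_-}{h-e_+}=h^2+\alpha h-\beta,
$$

where $\alpha=e_++\mu-2\in(\frac43,\frac53)$ and $\beta=-e_-/e_+\in(0,\frac23)$. Then (3) reads

$$
h-e_+=yb(e)-\sigma(e)t,\qquad t'=Q(h)(h-e_+)+(1+\tau e)^2y\,b(h). \tag{5}
$$

It follows that on $Z$,

$$
\frac{t'}{y'}\le\Lambda(h):=\frac{b(e_-)}{(1+\tau e_-)^2}\frac{Q(h)}{(1+\tau h)^2}+\frac{(h-1)^2}{(1+\tau h)^2}-1, \tag{6}
$$

and that equality holds on the edge.

The function $\Lambda$ increases on $[e_+,\infty)$. Indeed, the derivative of $Q/(1+\tau h)^2$ has the sign of $(2-\tau\alpha)h+\alpha+2\tau\beta>0$. Since $Q(e_+)>43/12>2\Gamma^2$ and $b(e_-)>1$,

$$
\Lambda(h)\ge2b(e_-)-1\ge b(e_-). \tag{7}
$$

In particular, the edge lies in $Z$.

We also use a second form of (5):

$$
\frac{t'}{yQ(h)}=b(e)-\sigma(e)\frac ty-(1+\tau e)^2\phi(h),\qquad
\phi(h)=\frac{2(1+\tau)-(1-\tau^2)h}{h+\alpha-\beta/h}. \tag{8}
$$

For $h\geq e_+$, the denominator of $\phi$ exceeds $2$ and has derivative in $(1,\frac32)$. The numerator is less than $4$ and has derivative in $(-1,0)$. Thus $\phi'>-2$, and $\phi$ decreases as long as it is nonnegative.

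*Step 2: if $z_0,z_1=Sz_0\in Z$ and $z_2=Sz_1$ lies on the edge, then $z_3=Sz_2\notin Z$.* Suppose that $z_3\in Z$. By (4) and (5), $h_0\le h_2$. Then (6) gives

$$
t_1/y_1\le\Lambda(h_0)\le\Lambda(h_2)=t_3/y_3 .
$$

Since $y_3>y_1$, we get $t_3>t_1$. Also $t_1>0$, because edge points have $t'>0$.

The quantity $(h-e_+)/t=b(e)y/t-\sigma(e)$ is therefore no larger at $z_3$ than at $z_1$. Together with (7), this gives

$$
h_3-h_1\le(t_3-t_1)\frac{h_3-e_+}{t_3}\le(t_3-t_1)\frac{b(e_-)}{\Lambda(h_2)}\le t_3-t_1 .
$$

Expression (8) vanishes at $z_1$, and $h_1\geq e_+$, so $\phi(h_1)\ge0$. Hence $\phi(h_3)\ge\phi(h_1)-2(t_3-t_1)$. Because $(1+\tau e_1)^2\le(1+\tau e_3)^2\le1$,

$$
(1+\tau e_3)^2\phi(h_3)\ge(1+\tau e_1)^2\phi(h_1)-2(t_3-t_1).
$$

Moreover $b(e_3)<b(e_1)-2(t_3-t_1)$, and $\sigma t/y$ is at least as large at $z_3$ as at $z_1$. So (8) is negative at $z_3$, contradicting $z_3\in Z$.

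*Step 3: parity.* Let $W\subset Z$ be compact and connected, and suppose it contains some point together with its image under $S$. Put $n(z)=\inf\{j:S^jz\notin Z\}\ge1$. This function is upper semicontinuous on $W$.

Suppose that $z^{(i)}\to z$ in $W$ and $n(z^{(i)})=j<n(z)$. The points $S^jz^{(i)}$ satisfy $e\ge e_-$, since their predecessors lie in $Z$. The constraints $e\le0$ and $h\ge e_+$ are strict on $Z$, because $e=0$ gives $h=0$ and $h=e_+$ gives $t'<0$. For large $i$, the violated constraint must therefore be $t'\ge0$. Passing to the limit and applying Step 2, we find that

$$
S^{j+1}z\text{ lies on the edge},\qquad n(z)=j+2. \tag{9}
$$

If $n$ were finite on all of $W$, its parity would be locally constant, hence constant. This contradicts $n(z)=n(Sz)+1$. So $W_\infty=\{z\in W:n(z)=\infty\}$ is nonempty. By (4), its points have $y_k\to\infty$ and $x_k\to\infty$.

*Step 4: an open escape region.* Consider ideal steps for any $\Theta$ with spectrum in $[0,1]$ and $\Theta p=p$. Put $x=U_p^2$ and $Y=V^\top\Theta V$. While $Y\le2x/3$ and $x$ is large, we have $e\ge x/3-2$. Then $x$ at least quadruples at each step, and $Y/x$ grows by a factor of at most $(e+1)^2/(e-1)^2=1+O(1/x)$. For a sufficiently large constant $x_\infty$, it follows that $x_k,e_k\to\infty$ on the open set

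$$
\mathcal O=\{x>x_\infty,\ Y<x/2\}.
$$

Edge points with large $y$ enter $\mathcal O$ in one step, since $x^+>\frac94y$ and $y^+<y$.

Suppose $W_\infty\ne W$. For large $J$, the set $\{n>J\}$ is a closed, nonempty, proper subset of $W$, so it has a relative boundary point. That point satisfies (9) with $j\ge J-1$, and by (4) it reaches the edge with large $y$. Thus **either $W_\infty=W$, or a nonempty relatively open subset of $W$ eventually enters $\mathcal O$**.

*Step 5: choice of $W$.* In the coordinates $(t,y)$, the eigenvector of $DS(z_*)$ for $\Gamma^2$ is

$$
\bigl(\Gamma^2\Lambda(e_+)/(\Gamma^2-\lambda),\ 1\bigr).
$$

Both entries are positive. Points near $z_*$ in a narrow cone around it have $t,t'>0$. They also have $h>e_+$ by (5), since $b(e_+)<0$. So they lie in $Z$.

Take $W$ to be a small trapezoid cut from this cone that contains a point and its image. If $\lambda\ge-1$, we may instead take the arc of $W^u$ between a point and its image. In either alternative of Step 4, the proposition follows. ∎

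**Proof of Corollary 5.** Gradient descent on one prompt consists of ideal steps. Part 2 is Proposition 9 with $\zeta_k=0$.

For part 1, we first show that $W_\infty$ has zero area. Along its orbits $h<2/(1-\tau)$, since otherwise $b(h)\ge0$ and $e'\ge F(h)>0$. Hence $S^j(W_\infty)$ has area at most $C^j$. The Jacobian determinant of (3) is

$$
(1+\tau e)\bigl[(1+\tau e)F'(e)-2(1+\tau)(1-e)y\bigr].
$$

The two terms in brackets have the same sign at each of the two steps from a point of $Z$. Thus $|\det DS|\ge cy^2$ on $Z$, and (4) gives $|\det DS^j|\ge \exp(cj^2)$ on $W_\infty$ for large $j$. By Bézout's theorem, a point has at most $81^j$ nonsingular preimages under $S^j$. The area formula now shows that $W_\infty$ is null.

So trapezoids arbitrarily near $z_*$ contain points that enter $\mathcal O$. By Lemma 6(4), the $k_0$-step map of the mixed sector is a local diffeomorphism from $(x^{\rm in},0)$ to $z_*$, and it preserves the sign of $y$. Hence some orbits starting arbitrarily near the origin enter $\mathcal O$. This set is open in the ambient space, which proves the claim. ∎

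## Appendix B. Proof of the crossing lower bound

**Proof of Theorem 2.** Put $\varepsilon=(mN)^{-1/2}\in[N^{-3/4},N^{-1/2}]$. We now use coordinates $z=(x,y)$ and write $S(z)=(f_1(z),yf_2(z))$. Then $\partial_xf_1(z_*)=\lambda$ and $f_2(z_*)=\Gamma^2$.

*Step 1: a target orbit.* Fix $x^{\rm in}<\min\{r^2/4,1/2\}$ from Lemma 6(4), and denote the residuals along its orbit by $e^{\rm in}_k$. Put

$$
\kappa=\tau(e_0^{\rm in})^2\prod_{k=1}^{k_0-1}(1+\tau e^{\rm in}_k)^2>0 .
$$

Next fix $z^\dagger=(x^\dagger,y^\dagger)$ close to $z_*$ in a set $O$ given by Proposition 7, taking $O\subset W^u$ when $\lambda\ge-1$. Then fix a small $\delta>0$, and finally let $N$ be large. Implied constants do not depend on $z^\dagger,\delta,m,N$.

The point $z^\dagger$ has a local backward orbit tending to $z_*$. For $\lambda<-1$, this holds because $z_*$ is a source. Denote its last $n+1$ points by $\bar z_0,\dots,\bar z_n=z^\dagger$. The ratios $\bar y_{j+1}/\bar y_j$ are close to $\Gamma^2\in(1,2)$, so $\sum_j\bar y_j=O(y^\dagger)$. If $\lambda\ge-1$, then also $|\bar z_j-z_*|=O(\bar y_j)$.

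Let $\nu=\delta$ if $\lambda>-1$, and $\nu=N^{-1/3}$ otherwise. Choose $n=O(\log N)$ and $L\in[1/\delta,2/\delta]$ so that

$$
\bar y_0=\kappa(\nu L\varepsilon)^2 .
$$

We consider initial states with $V_p\in[\nu,(1+\delta)\nu]$ and $U_p=\sqrt{x^{\rm in}}+O(\delta)$.

*Step 2: an event of constant probability.* Let $P_\tau$ project onto the $\tau$-eigenspace. Let $\mathcal E$ be the event that the first batch, used at time $0$, satisfies

$$
\bigl|\|P_\tau\bar\Delta p\|-L\varepsilon\bigr|\le\varepsilon,\qquad
\|\bar\Delta\|\le\varepsilon\log N,\qquad
\frac1m\sum_i\|\Delta_i\|^2\le\varepsilon,
$$

and that $\zeta_k\le C_0k^2\varepsilon$ for every $k\ge1$.

Up to a term $O(1/N)=o(\varepsilon)$, the matrix $\bar\Delta$ averages $mN$ independent centered matrices. The central limit theorem gives $P_\tau\bar\Delta p/\varepsilon\Rightarrow\mathcal N(0,\tau I_{d-1})$. The first condition therefore has probability bounded below, uniformly in $L\in[1/\delta,2/\delta]$. The next two have probability tending to one, since $\mathbb E\|\bar\Delta\|=O(\varepsilon)$ and $\mathbb E\|\Delta_i\|^2=O(1/N)$.

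Later batches are independent of the first, and $\mathbb E\zeta_k=O(\varepsilon)$. For large $C_0$, Markov's inequality gives probability at least $1/2$ for the last condition. Thus $\Pr(\mathcal E)\ge c(\delta)>0$.

Fix a prompt sequence in $\mathcal E$. Over $O(\log N)$ steps it has $\zeta_k\le N^{-2/5}$.

*Step 3: reduction to the mixed sector.* Since $P_\tau\Theta p=0$, equation (1) gives

$$
\|V_\tau(1)\|=|e_0^{\rm in}|\,\nu L\varepsilon\,(1+O(\delta)).
$$

Put $\omega=\|V-V_\tau\|/\|V_\tau\|$, which is $O(\delta/\varepsilon)$ at time $1$. Each later step multiplies $\|V_\tau\|$ by $|1+\tau e|+O(\zeta_k(1+\omega))$. Up to time $k_0$ this error is $O(\delta)$. So at time $k_0$ we have $y=\bar y_0(1+O(\delta))$ and $\omega=O(\delta/\varepsilon)$.

Let $z_j=(x_j,y_j)$ be the value of $(U_p^2,\tau\|V_\tau\|^2)$ at time $k_0+2j$. Suppose these points remain in a small fixed neighborhood of $z_*$. Up to noise, two steps multiply $V_p$, $U_\tau$, $V_\tau$ by numbers close to $\Gamma(1)$, $\Gamma(-\tau)$, $\Gamma$, and they fix the null components. Lemma 6(3) and induction give a constant $\vartheta<1$ such that, at time $k_0+2j$,

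$$
|V_p|=O(\nu\vartheta^j+N^{-2/5}),\qquad
\|U_\tau\|+\|U_\circ\|+\|V_\circ\|=O(nN^{-2/5}),\qquad
\omega=O(\delta\vartheta^j/\varepsilon+1).
$$

For the last estimate, the induction hypothesis gives

$$
\zeta_k(1+\omega)=O\bigl(\delta(1+j)^2\vartheta^j+N^{-2/5}\bigr)=O(\delta),
$$

so two steps replace $\omega$ by at most $\vartheta\omega+O(\delta)$. Consequently,

$$
\begin{aligned}
x_{j+1}&=f_1(z_j)+O(\nu\vartheta^j+N^{-1/3}),\\
\log y_{j+1}&=\log\bigl(y_jf_2(z_j)\bigr)+O\bigl(\delta(1+j)^2\vartheta^j+N^{-1/3}\bigr).
\end{aligned}
$$

Put $a_j=x_j-\bar x_j$ and $\ell_j=\max_{i\le j}|\log(y_i/\bar y_i)|$. While these quantities are small, subtracting the target orbit yields

$$
a_{j+1}=\lambda_ja_j+O(\bar y_j\ell_j+\nu\vartheta^j+N^{-1/3}),\qquad
\lambda_j=\lambda+O(|a_j|+|\bar z_j-z_*|), \tag{10}
$$

$$
\ell_j=O\Bigl(\delta+\sum_{i<j}|a_i|\Bigr). \tag{11}
$$

In (11) we absorbed a term $O(y^\dagger\ell_j)$ into the left side.

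*Step 4: following the target.* We find initial states for which $|a_j|+\ell_j=O(\delta)$ for all $j\le n$. This bound also closes the induction on the smallness assumptions in Step 3.

**Case $\lambda>-1$.** Take any $U_p(0)$ within $\delta$ of $\sqrt{x^{\rm in}}$. After enlarging $\vartheta<1$, equation (10) gives

$$
|a_j|=O(\delta\vartheta^j+\bar y_j\ell_j+N^{-1/3}).
$$

Hence $\sum_{i\le j}|a_i|=O(\delta+y^\dagger\ell_j)$. For small $y^\dagger$, (11) gives the claim.

**Case $\lambda=-1$.** Take $U_p(0)$ within $N^{-1/3}$ of $\sqrt{x^{\rm in}}$, so that $a_0=O(N^{-1/3})$. While $\sum_i|a_i|\le1$, products of consecutive $|\lambda_i|$ are bounded. Thus

$$
|a_j|=O(\bar y_j\ell_j+nN^{-1/3}).
$$

Summing and using (11) gives $\ell_j+\sum_{i\le j}|a_i|=O(\delta)$.

**Case $\lambda<-1$.** Fix $V_p(0)$, and suppose $|a_i|\le\delta$ for all $i\le j$. Solving (10) backward gives $\sum_{i\le j}|a_i|=O(\delta+y^\dagger\ell_j)$. By (11), $\ell_j=O(\delta)$, and therefore

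$$
a_{j+1}=\lambda_ja_j+O(y^\dagger\delta)+o(1).
$$

So $a_j=\delta$ implies $a_{j+1}<-\delta$, and $a_j=-\delta$ implies $a_{j+1}>\delta$.

By Lemma 6(4), there is an interval of values of $U_p(0)$ on which $|a_0|\le\delta$, with values $\delta$ and $-\delta$ at its two ends. The intermediate value theorem gives nested subintervals with the same property for $a_1,\dots,a_n$. Any point of the last one satisfies the claim. The update maps are uniformly Lipschitz near its trajectory. Changing $U_p(0)$ by at most $N^{-C}$ therefore changes the state at time $k_0+2n$ by $o(1)$.

*Step 5: conclusion.* We have found initial states of measure at least $\delta^3$ in the first case and at least $N^{-C}$ in the others. As $N\to\infty$, every limit point of their states at time $k_0+2n$ lies in the mixed sector, with $z$ within $O(\delta)$ of $z^\dagger$.

In the first two cases, the displayed bounds on $a_j$ show more. Every limit of $(z_{n-i})_{i\ge0}$ is a backward orbit approaching $z_*$ at the rate of the target orbit. The limit point therefore lies on $W^u$.

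For small $\delta$, all limit points thus have $z$ in a compact subset of $O$. Each of their orbits has $x_k\to\infty$, and hence reaches $D_\mu>R$. By compactness and Lemma 1, for large $N$ the actual trajectories do so within a further number of steps that does not depend on $N$. Integrating over $\mathcal E$ proves the theorem. Only the required size of $N$ depends on $R$. ∎

## Appendix C. Proofs of the retention results

**Proof of Lemma 8.** For $\theta\in\{\pm1,\pm\tau\}$, let $n_\theta$ be the squared norm of the component multiplied by $1-\theta e$. Then

$$
e+\mu=\sum_\theta\theta n_\theta,\qquad \Omega=1-\sum_\theta\frac{\theta n_\theta}{2\theta+\mu}.
$$

Substitute $q_\mu(e)-(1-\theta e)^2=(2\theta+\mu)e+(1-\theta^2)e^2$ into $\Omega^+-q_\mu(e)\Omega$. The first term contributes $e(e+\mu)$, which cancels $1-q_\mu(e)$. The second gives the stated remainder. ∎

**Proof of Proposition 9.** Put $X=U^\top\Theta U$, $Y=V^\top\Theta V$, and $F_*=F_{11/6}$. Fix a small $\epsilon>0$ and then a much smaller $\delta$. Implied constants depend only on $\mu$. We prove by induction that

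$$
Y\le\epsilon,\qquad e\le1.55,\qquad \|U_\circ\|+\|V_\circ\|\le1. \tag{12}
$$

These bounds imply boundedness and $D_\mu<0$, because $U_p^2\le\mu+1.55+\epsilon$ and $V_p^2\le\epsilon$. They also give $e>-2$. While they hold, each step differs from the ideal step by $O(\zeta_k)$. The null components therefore remain $O(\delta)$.

*Step 1: the residual.* An ideal step does not increase $X$ when $0\le e\le1$, and it divides $X$ by at least $3$ when $1\le e\le1.55$. In both cases $e^+\le1+O(\epsilon)$.

If $e\le0$, then $e^+\le F_\mu(e)+O(\epsilon)$. On this half-line $F_\mu$ is nondecreasing in $\mu$, since $\partial_\mu F_\mu=e(e-2)$. For $\mu\ge1/2$, its maximum there is $4(1+\mu)^3/27-\mu$. This is less than $4/3$ at $\mu=7/4$ and less than $1.54$ at $\mu=11/6$. Also $F_*\le F_*(-3/5)=1.324$ on $[-3/5,0]$.

Hence $e^+\le1.55$ always. Moreover, $h=e^+$ can exceed $4/3$ only if

$$
\mu>7/4,\qquad e<-3/5,\qquad h\le F_*(e). \tag{13}
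$$

The last inequality holds because $F_*(e)-F_\mu(e)\ge11/6-\mu$ absorbs the $O(\epsilon)$ error. We call the two steps with residuals $e,h$ an *overshoot*. Overshoots are disjoint, and every step with residual above $4/3$ completes one.

*Step 2: the weak mode.* Let $\chi=1$ if $\mu\le7/4$, and $\chi=\min\{X,\mu-\frac12\}^\gamma$ otherwise. Define

$$
L_1=\|V_\tau\|\,\|U_\tau\|,\qquad L_2=\|V_\tau\|^2\,|U_p|\,\chi .
$$

Since $1/2<\gamma<1$, both are Lipschitz on bounded sets. An ideal step multiplies $L_1$ by $|1-e^2/4|\le1$.

We claim that an ideal step with $e\le4/3$ does not increase $L_2$. On $[-2,4/3]$ we have $(1+e/2)^2|1-e|\le1$, so only an increase of $\chi$ needs attention. Such an increase requires $\mu>7/4$ and $X<\mu-\frac12$, hence $t:=-e>\frac12$.

- If $t\le3/2$, then $\chi$ grows by a factor of at most $(\mu-\frac12)/(\mu-t)\le5/(7-4t)$. The function $7-4t-5(1-t/2)^2(1+t)$ has derivative $-\frac14-\frac{15}4(1-t)^2$ and equals $7/32$ at $t=3/2$. It is therefore positive, as required.
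- If $3/2\le t\le2$, then $\chi$ grows by a factor of at most $(1+t)^2$, and $(1-t/2)^2(1+t)^3\le125/128$.

Now consider an overshoot. It starts with $\chi=X^\gamma$. Up to an error of the order of the two values of $\zeta_k$, its two steps apply the ideal multipliers for $e$ and $h$. Since $h>4/3$ gives $|1-h/2|\le h-1$, these multiply $X$ by at most $(1-e)^2(h-1)^2$. By (13), they multiply $L_2$ by at most $\exp\psi(e)$, where

$$
\psi(e)=2\log\Bigl[\Bigl(1+\frac e2\Bigr)\Bigl(1+\frac{F_*(e)}2\Bigr)\Bigr]+(1+2\gamma)\log\bigl[(1-e)(F_*(e)-1)\bigr].
$$

The function $F_*$ is concave for $e<0$. Thus $\psi$ is a positive combination of logarithms of positive concave functions on the interval $\{-2<e<0:F_*(e)>1\}$, and it is concave there.

At $e_*=(1-\sqrt{13})/3$ we have

$$
F_*(e_*)=\frac{1+\sqrt{13}}3,\qquad F_*'(e_*)=\frac{17-5\sqrt{13}}9 .
$$

Both brackets in $\psi(e_*)$ equal one, and

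$$
\psi'(e_*)=\frac{247-43\sqrt{13}}{54}-(1+2\gamma)\frac{13+2\sqrt{13}}{27}=0 .
$$

Hence $\psi\le0$. Summing the errors over single steps and overshoots gives $L_1,L_2=O(\delta)$.

When $X\ge\mu/2$, one of $|U_p|,\|U_\tau\|$ is bounded below, so $\|V_\tau\|=O(\sqrt\delta)$. When $X<\mu/2$, we have $-2<e<0$, and an ideal step enlarges no component of $V$. Looking back to the last time with $X\ge\mu/2$, or to time zero, gives $\|V_\tau\|=O(\sqrt\delta)$ throughout.

*Step 3: the top mode.* Suppose first that $\mu\ne1$, and put

$$
P=\frac{U_p^2}{2+\mu}+\frac{\|U_\tau\|^2}{2(1+\mu)} .
$$

An ideal step with $e\ge0$ does not increase $P$. For $e=-t<0$ we have $X\le\mu-t+\epsilon$, together with

$$
(\mu-t)(1+t)^2\le\mu+1.54,\qquad (\mu-t)(1+t/2)^2\le\mu+t-t^2/2\le\mu+\tfrac12 .
$$

These give $P^+\le0.9$. So $P\le0.9+O(\delta)$ at all times, and $\Omega\ge1/20$ before and after each step.

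Concavity of $z\mapsto z^{\mu/2}$ gives

$$
|1+e|^\mu\le1+\tfrac\mu2(2e+e^2)=q_\mu(e)-(1-\tfrac\mu2)e^2 ,
$$

a quantitative form of Lemma 15 of Balasubramanian (2026). By Lemma 8, an ideal step satisfies

$$
\Omega^+\ge\bigl(q_\mu(e)-O(\epsilon)e^2\bigr)\Omega\ge|1+e|^\mu\,\Omega .
$$

It therefore does not increase $|V_p|\Omega^{-1/\mu}$. Summing the errors gives $|V_p|=O(\delta)$.

If $\mu=1$, Step 1 gives $|e|\le4/3$. Then $|1-e^2|\le1$ and $|1+e|(1-e/2)^2\le1$, so ideal steps do not increase $|V_p|(|U_p|+\|U_\tau\|^2)$. The last paragraph of Step 2 again gives $|V_p|=O(\delta)$.

Thus $Y=O(\delta)<\epsilon$, which closes the induction (12). ∎

**Proof of Theorem 3.** Up to an $O(1/N)$ query term, each entry of $\Delta_i$ averages $N$ independent centered subexponential variables. Bernstein's inequality gives

$$
\Pr(\|\Delta_i\|>t)\le C\exp(-cNt^2),\qquad 0<t\le1 .
$$

Take $t=\delta/(4K)$ and a union bound over the $mK$ prompts. Outside an event whose probability is bounded as in (2), we have $\sum_{k<K}\zeta_k\le\delta/2$. Proposition 9 then applies whenever $r\le\delta/4$. ∎

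**Proof of Proposition 4.** Projected steps differ by $O(\zeta_k)$ from ideal steps in the plane. We repeat the induction with $V_p^2\le\epsilon$.

Ideal steps with $0\le e\le2$ do not increase $U_p^2$. Steps with $e\le0$ give $(U_p^+)^2\le\mu+\max_{e\le0}F_\mu+O(\epsilon)$, and $\max_{e\le0}F_\mu<2$ for every $\mu<2$. So $\Omega=-D_\mu/(4-\mu^2)$ stays bounded below by a positive constant.

In the plane, ideal steps satisfy $\Omega^+=q_\mu(e)\Omega$. Step 3 above then gives $|V_p|=O(\delta)$ and closes the induction. The probability estimate is that of Theorem 3. ∎
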